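# The number of hidden units for multicategory Bayesian decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Srinivasan approximated one quadratic discriminant function on $\mathbf R^d$ by a three layered network with $d+1$ hidden units. For $c$ categories their theorem gives $(c-1)(d+1)$ units. We prove that about half as many are necessary and sufficient. For $c\ge3$ the least number is $(c-1)d/2+O(c^2)$, with an additional error $O(\sqrt d)$ when $c=4$ or $6$. For monotone activation functions such as the logistic function, it is exactly $d+1$ for two categories and, if $d\ge2$, exactly $d+2$ for three. The main step shows that any three real quadratic forms can be approximated simultaneously by linear combinations of $3d/2+O(\sqrt d)$ real squares.

## 1. Introduction

With categories $\omega_1,\dots,\omega_c$, the Bayes rule is determined by the $q=c-1$ log ratios

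$$g_i(x)=\log P(\omega_i|x)-\log P(\omega_c|x),\qquad i=1,\dots,q. \tag{1}$$

For normal distributions these are polynomials of degree at most two in $x\in\mathbf R^d$. Funahashi [8] treated $q=1$ with $2d$ hidden units, and Ito and Srinivasan [10, Theorem 2] lowered the number to $d+1$. Applied to each $g_i$, their theorem requires $q(d+1)$ units. They later treated several categories with a network having direct input-output connections [11]. It is also known that $\binom{d+2}{2}$ units suffice on compact sets for every $q$ [5], but this is larger when $q$ is small compared with $d$.

We show that $\lceil q(d+2)/2\rceil$ units suffice for $q\ne1,3,5$, and that $O(\sqrt d)$ more suffice for $q=3,5$. A lower bound, valid even with direct connections, shows that these numbers are asymptotically optimal whenever $2\le q=o(d)$. For even $q$ the saving comes from the classical theory of pairs of quadratic forms. Most of the work concerns odd $q$, where one form is left without a partner.

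## 2. Bayesian decision theory and neural networks

We consider networks with $N$ hidden units,

$$G(x)=a_0+\sum_{i=1}^N a_i\,h(w_i\cdot x+t_i),\qquad a_i\in\mathbf R^q,\ w_i\in\mathbf R^d. \tag{2}$$

The a posteriori probabilities are estimated by $F_i=e^{G_i}/\sum_{j=1}^c e^{G_j}$, where $G_c=0$.

### 2.1 The network of Ito and Srinivasan

In [10], $d$ units produce $d$ squares and one further unit corrects the linear term. We use the same Taylor expansion. Call a Borel function $h$ *admissible* if $|h(t)|\le C(1+t^2)$ and, at some point $\tau$,

$$h(\tau+t)=h(\tau)+\alpha t+\beta t^2+o(t^2),\qquad \alpha\beta\ne0.$$

The bounded nonconstant $C^2$-functions of [10] are admissible, because $h'h''\equiv0$ forces $h$ to be affine.

Throughout, $p$ is a probability measure with $\int|x|^4dp<\infty$. The theorem in [10] is stated under the condition that the target belongs to $L^2(p)$, but its proof uses square integrability of each square separately. For a definite quadratic part, both conditions are equivalent to ours.

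A *quadratic map* $Q:\mathbf R^d\to\mathbf R^q$ has polynomial components of degree at most two. Let $N_h(q,d)$ be the least $N$ such that, for every $p$, every quadratic map is an $L^2(p)$-limit of networks (2).

### 2.2 Simultaneous sums of squares

A homogeneous quadratic map $T$ is the same thing as a $q$-tuple of symmetric matrices. Its *rank* is the least $r$ for which

$$T(x)=\sum_{i=1}^r a_i(w_i\cdot x)^2 \tag{3}$$

with real $a_i,w_i$. Its *border rank* is the least $r$ for which it is a limit of such sums. Let $R(q,d)$ be the largest border rank. Restriction to a subspace does not increase border rank, and $R(q+q',d)\le R(q,d)+R(q',d)$.

Over $\mathbf C$, the corresponding number is about $qd/2$ for fixed $q\ge2$ and large $d$ [1, 16]. Over $\mathbf R$, the general bound of Blekherman and Teitler [2] loses a factor two, which is the whole saving we seek. Buczyński and Michałek [3] removed this factor for tensors whose three dimensions grow proportionally. Their method bounds the exact rank, which is already about $3d/2$ in the worst case for two matrices. The bound $R(2,d)\le d+1$ below is the familiar one for real pencils (cf. [18]). The bounds for odd $q\ge3$ are, to our knowledge, new.

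For three matrices $X=(X_1,X_2,X_3)$ of equal size, put

$$K(X)=\begin{pmatrix}0&X_3&-X_2\\-X_3&0&X_1\\X_2&-X_1&0\end{pmatrix}.$$

This is Ottaviani's form [16] of Strassen's equations [17]. Its rank is unchanged by an invertible linear recombination of $X_1,X_2,X_3$. If $X_3$ is invertible of size $n$, a Schur complement gives

$$\operatorname{rank}K(X)=2n+\operatorname{rank}[X_3^{-1}X_1,\,X_3^{-1}X_2]. \tag{4}$$

The connection between tensor rank and commuting extensions of matrices, which we also use, is developed in [12].

## 3. Main Theorem

We first reduce the problem to estimating $R(q,d)$. We then treat $q=2,3,7$, from which all the cases follow.

### 3.1. Approximation of squares

**Lemma 1.** Let $Q$ be a quadratic map with quadratic part $T$.

(a) Let $h$ be admissible. If $T$ has border rank at most $r$, $0\le j\le q$ and $jd<r$, then $Q$ is an $L^2(p)$-limit of networks with $r+q-j$ units.

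(b) Let $h$ be locally integrable. If $Q$ is an $L^1_{\rm loc}$-limit of networks with $N$ units, then $T$ has border rank at most $N$. This remains true if arbitrary linear maps are added to the networks.

*Proof.* (a) We have $|h(\tau+t)-h(\tau)-\alpha t|\le C't^2$ on $\mathbf R$. If $w_\delta\to w$ as $\delta\to0$, dominated convergence gives

$$\delta^{-2}\{h(\tau+\delta w_\delta\cdot x)-h(\tau)-\alpha\delta w_\delta\cdot x\}\to\beta(w\cdot x)^2\quad\text{in }L^2(p). \tag{5}$$

Multiplying by $\delta$, we see that one unit approximates any linear function.

The approximable maps form a closed set, so we may assume (3) with generic $a_i,w_i$. Let $\pi$ be the projection onto the first $j$ coordinates, and put $L_i(x)=\pi(a_i)(w_i\cdot x)$. Maps of rank one span the space of linear maps $\mathbf R^d\to\mathbf R^j$. By genericity, any $jd$ of the $L_i$ therefore form a basis. As $r>jd$, there is a relation $\sum\rho_iL_i=0$ with every $\rho_i\ne0$.

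Write the linear part of $\pi Q$ as $\sum\eta_iL_i$. Put $s_i=\rho_i+\delta\beta\eta_i/\alpha$ and

$$G_\delta=\sum_i\frac{s_i^2a_i}{\beta\delta^2}\{h(\tau+\delta w_i\cdot x/s_i)-h(\tau)\},\qquad 
\Lambda_\delta=\frac{\alpha}{\beta\delta}\sum_i s_ia_i(w_i\cdot x).$$

By (5), $G_\delta-\Lambda_\delta\to T$. Moreover $\pi\Lambda_\delta=\sum\eta_iL_i$, so the first $j$ components already have the correct linear parts. After fixing a small $\delta$, we correct each remaining linear part with one unit, and the constant with $a_0$.

(b) Take $\psi\in C_c^\infty(\mathbf R^d)$ with integral one, and associate with $G$ the symmetric bilinear map $(u,v)\mapsto\int G\,\partial_u\partial_v\psi\,dx$. Affine maps contribute zero. The contribution of $h(w\cdot x+t)$ vanishes if $u\perp w$ or $v\perp w$, so it is a multiple of $(w\cdot u)(w\cdot v)$. Setting $u=v$, we obtain maps of rank at most $N$ converging to $2T$. ∎

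### 3.2. From complex squares to real squares

Call $T:\mathbf R^n\to\mathbf R^q$ *split* if, under some real linear identification $\mathbf R^n=\mathbf R^{n-2m}\times\mathbf C^m$,

$$T=\sum_i a_iy_i^2+\sum_{j=1}^m\operatorname{Re}(b_jz_j^2),\qquad a_i\in\mathbf R^q,\ b_j\in\mathbf C^q.$$

Treating each complex term separately would cost one extra square per term. The residue theorem lets us treat them together.

**Lemma 2.** A split map has border rank at most $n+1$ if $q=2$, and at most $n+\sqrt{2n}+2$ if $q=3$.

*Proof.* We may assume $n=2m>0$, and we may perturb the $b_j$. Let $X$ consist of the $n$ distinct nonreal points $[b_j],[\bar b_j]\in\mathbf P^{q-1}$. We shall find a smooth real curve $\Gamma$ through $X$, a set $Y$ of distinct real points of $\Gamma$, and a line bundle $\mathcal M$ defined over $\mathbf R$, such that

$$H^0(\mathcal M)=H^1(\mathcal M)=0,\qquad \mathcal L^2(1)\cong\Omega^1_\Gamma(X+Y),\quad\text{where }\mathcal L=\mathcal M(X). \tag{6}$$

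Suppose this is done. The isomorphism is unique up to a scalar and can be taken real. By the first condition, evaluation at $[b_1],\dots,[b_m]$ identifies the real sections $s$ of $\mathcal L$ with $\mathbf C^m$. By the second, the products of $s^2$ with the $q$ homogeneous coordinates are real meromorphic differentials with at most simple poles on $X+Y$.

Fix a trivialization of each fibre over $X+Y$, compatibly with conjugation. The vector of residues at $P=[b_P]$ is then $\kappa_Pb_Ps(P)^2$, where $\kappa_P\ne0$ does not depend on $s$. All three factors are real for $P\in Y$. The residue theorem gives

$$\sum_{j=1}^m\operatorname{Re}\bigl(2\kappa_{[b_j]}b_j\,s([b_j])^2\bigr)=-\sum_{P\in Y}\kappa_Pb_P\,s(P)^2.$$

With $z_j=(2\kappa_{[b_j]})^{1/2}s([b_j])$, this shows that $T$ has rank at most $|Y|$.

For $q=2$, take $\Gamma=\mathbf P^1$, $\mathcal M=\mathcal O(-1)$ and any $n+1$ real points as $Y$.

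For $q=3$, let $e$ be the least positive even integer with $e(e+3)/2\ge n+1$. Then $(e-2)(e+1)\le2n$. Hence $e\le\sqrt{2n}+2$, and a smooth plane curve of degree $e$ has genus $\gamma=(e-1)(e-2)/2\le n$.

A general set of $n+1$ points lies on such a curve. Indeed, a given smooth curve contains $n+1$ points imposing independent conditions on forms of degree $e$, and among such configurations the existence of a smooth curve through the points is Zariski open. After a perturbation, we may apply this to $X$ and one real point $o$. The linear system through these points is defined over $\mathbf R$, so it has a smooth real member $\Gamma$.

Let $J_0$ be the identity component of the group of real points of the Jacobian of $\Gamma$. It is a compact torus, hence divisible. Since $\Gamma$ has a real point, the elements of $J_0$ are represented by real line bundles [9]. The class of $P+\bar P-2o$ belongs to $J_0$ for every $P$, because $\Gamma(\mathbf C)$ is connected.

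Choose for $Y$ a set of $n+e$ points on a real arc through $o$. The class of $Y-X-e\,o$ then lies in $J_0$, so it is the square of some $\xi\in J_0$. Put

$$\mathcal M=\xi\otimes\mathcal O_\Gamma(\tfrac e2\,o)\otimes\mathcal O_{\mathbf P^2}(\tfrac{e-4}{2})|_\Gamma.$$

This bundle has degree $\gamma-1$. It satisfies the second condition of (6), since $\Omega^1_\Gamma=\mathcal O(e-3)$.

If $\mathcal M$ has a nonzero section, that condition places the class of $Y$ in a fixed subvariety of $\operatorname{Pic}^{n+e}\Gamma$ of dimension at most $\gamma-1$. But $\Gamma^{n+e}\to\operatorname{Pic}^{n+e}\Gamma$ is onto, and the arc is Zariski dense in $\Gamma$. A general choice of $Y$ therefore gives $H^0(\mathcal M)=0$, and Riemann–Roch gives $H^1(\mathcal M)=0$. ∎

The next lemma is a real symmetric version of the usual argument for the Motzkin–Taussky theorem [15].

**Lemma 3.** Let $A_1,A_2,A_3$ be real symmetric matrices of size $n$, with $A_3$ invertible. If $B=A_3^{-1}A_1$ and $C=A_3^{-1}A_2$ commute, the triple is a limit of split triples.

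*Proof.* Self-adjointness will refer to the form $A_3$. By the canonical form of a real symmetric pair [14], $\mathbf R^n$ is an $A_3$-orthogonal sum of $B$-cyclic subspaces. Add real scalars to $B$ on these summands so that their spectra become disjoint. This gives a cyclic self-adjoint operator $Z$ commuting with $B$.

For all but finitely many $\varepsilon$, $C+\varepsilon Z$ is cyclic. It commutes with $B$, so $B=f(C+\varepsilon Z)$ for a real polynomial $f$. Self-adjoint operators with distinct complex eigenvalues are dense, since the discriminant is not identically zero on them. Approximate $C+\varepsilon Z$ by such an operator $C'$.

The eigenvectors of $C'$, chosen real or in conjugate pairs, are pairwise orthogonal for each of $A_3f(C')$, $A_3C'$ and $A_3$. Hence this triple is split. ∎

Taking $A_1=0$ and using the density of invertible matrices, we see that every pair is a limit of split pairs. Thus

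$$R(2,d)\le d+1. \tag{7}$$

### 3.3. Three quadratic forms

We shall extend a generic triple of size $2k$ to a triple of size $3k$ to which Lemma 3 applies. This requires a common isotropic subspace of six alternating forms. Over algebraically closed fields such subspaces are studied in [4]. To find a real one, we use the classical device of showing that an intersection number is odd.

**Lemma 4.** Let $\mathbb F$ be a subfield of $\mathbf R$. For any six alternating bilinear forms on $\mathbb F^{4k}$, there are an extension $\mathbb L\subset\mathbf R$ of $\mathbb F$ of odd degree and a $k$-dimensional subspace of $\mathbb L^{4k}$ on which all six vanish.

*Proof.* For $0\le i<k$, put $n_i=4(k-1)-i$ and seek a point $[u^i]$ in a coordinate subspace $\mathbf P^{n_i}\subset\mathbf P^{4k-1}$. Require the $u^i$ to be pairwise orthogonal for the six forms and for the standard inner product. These are $7\binom k2=\sum n_i$ equations. Their intersection number is the coefficient of $\prod x_i^{n_i}$ in $\Delta^7$, where $\Delta=\prod_{i<j}(x_i+x_j)$.

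Modulo two, $\Delta$ is the Vandermonde determinant and $\Delta^7=\Delta(x)\Delta(x^2)\Delta(x^4)$. The coefficient is thus congruent to the number of triples of permutations of $\{0,\dots,k-1\}$ such that

$$i+\sigma_1(i)+2\sigma_2(i)=4\,(k-1-\sigma_3(i))\quad\text{for all }i.$$

All permutation vectors have the same Euclidean length. Equality in the triangle inequality forces $\sigma_1(i)=\sigma_2(i)=k-1-\sigma_3(i)=i$. Hence the intersection number is odd.

On a projective variety of dimension $m$ over any field, the zero scheme of a section of a rank $m$ bundle carries a zero-cycle representing the top Chern class. This holds even if the zero scheme has positive dimension [7, §14.1]. Our equations therefore have a solution over an extension $\mathbb L$ of odd degree. The minimal polynomial of a primitive element has a real root, so $\mathbb L$ embeds in $\mathbf R$ over $\mathbb F$. The $u^i$ are then nonzero orthogonal real vectors, hence independent. ∎

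**Lemma 5.** $R(3,d)\le\frac32(d+1)+\sqrt{3d+3}+2$.

*Proof.* It suffices to prove the bound $3k+\sqrt{6k}+2$ for $d=2k$. By density, we may assume that the upper triangular entries of the triple $A$ are algebraically independent over $\mathbf Q$. Let $\mathbb F$ be the field they generate.

For any symmetric triple $A$ with $K(A)$ invertible and for vectors $u=(u_1,u_2)$, $v=(v_1,v_2)$ of length $2d$, define the $3\times3$ matrix

$$S_A(u,v)=K(u_1,u_2,0)^T\,K(A)^{-1}\,K(v_1,v_2,0).$$

Since $K(A)$ is skew-symmetric, $S_A(v,u)=-S_A(u,v)^T$. The entries of $S_A+S_A^T$ thus give six alternating forms.

*Step 1: a model of size two.* Let

$$E_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad E_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad E_3=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $K(E)^{-1}b=(-b_4,\,b_6,\,-b_5,\,b_1,\,b_3+b_6,\,-b_2-b_5)$. For $x,y$ of length four, put $m_{ij}=x_iy_j-x_jy_i$. Multiplication gives

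$$S_E(x,y)+S_E(x,y)^T=\begin{pmatrix}2m_{34}&m_{23}-m_{14}&-m_{13}\\m_{23}-m_{14}&2m_{12}&-m_{24}\\-m_{13}&-m_{24}&-2m_{23}\end{pmatrix}. \tag{8}$$

In characteristic zero, this vanishes only if $x,y$ are dependent.

Border $E_1,E_2,E_3$ symmetrically by the columns $(x_1,x_2)^T$, $(x_3,x_4)^T$ and $0$, with arbitrary corner entries. The resulting matrices satisfy

$$\det(t^2\tilde E_1+s^2\tilde E_2-st\tilde E_3)=-(x_1st^2+x_2t^3+x_3s^3+x_4s^2t)^2. \tag{9}$$

This polynomial is nonzero whenever $x\ne0$.

*Step 2: the extension.* The matrix $K(A)$ is invertible, because its determinant is nonzero at the specialization $A=E\oplus\dots\oplus E$. Apply Lemma 4 to the six forms above, and let $u^1,\dots,u^k\in\mathbb L^{4k}$ be a basis of the resulting subspace. Each $S_A(u^i,u^j)$ is skew-symmetric, and hence equals $S_A(u^j,u^i)$. We can therefore define symmetric matrices $Z_1,Z_2,Z_3$ of size $k$ by

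$$K\bigl((Z_1)_{ij},(Z_2)_{ij},(Z_3)_{ij}\bigr)+S_A(u^i,u^j)=0. \tag{10}$$

Let $U=\binom{U_1}{U_2}$ have columns $u^i$, let $U_3=0$, and put

$$\tilde A_l=\begin{pmatrix}A_l&U_l\\U_l^T&Z_l\end{pmatrix},\qquad l=1,2,3.$$

Up to a permutation, the left sides of (10) are the blocks of the Schur complement of $K(A)$ in $K(\tilde A)$. Thus (10) is equivalent to

$$\operatorname{rank}K(\tilde A)=3d=2\cdot3k. \tag{11}$$

*Step 3: some combination of the $\tilde A_l$ is invertible.* We use the oddness of $[\mathbb L:\mathbb F]$ a second time. The argument is modelled on Springer's residue forms for quadratic forms over valued fields [13, Ch. VI].

Let $\theta_i=(A_1)_{2i-1,2i-1}$ and write

$$A=(\theta_1E\oplus\dots\oplus\theta_kE)+\theta_1\cdots\theta_k\,W.$$

The $\theta_i$ and the nonzero upper triangular entries of $W$ are algebraically independent generators of $\mathbb F$. Assign to them positive real values that are linearly independent over $\mathbf Q$. This defines a valuation $\nu$, trivial on $\mathbf Q$, whose value group is freely generated by these values.

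In residue characteristic zero, the ramification indices and residue degrees of the extensions of $\nu$ satisfy $\sum e_jf_j=[\mathbb L:\mathbb F]$ [6, §3.3]. We may therefore choose an extension with odd ramification index. For this extension,

$$\nu(\theta_i/\theta_j)\notin2\nu(\mathbb L^\times)\qquad(i\ne j), \tag{12}$$

since otherwise an odd multiple of $\nu(\theta_i/\theta_j)$ would lie in $2\nu(\mathbb F^\times)$. Extend $\nu$ further to $\mathbb L(\sqrt{\theta_1},\dots,\sqrt{\theta_k})$. The words "integral" and "reduce" will refer to its valuation ring and residue field.

Put $D=\bigoplus_i\sqrt{\theta_i}\,I_2$. The triple $A'=D^{-1}AD^{-1}$ is integral and reduces to $E\oplus\dots\oplus E$. Put $V=(D\oplus D)^{-1}U$. Its rows form $k$ groups of four, one group for each copy of $E$.

Choose an invertible $k\times k$ submatrix $V_0$ of $V$ whose determinant has least value, and put $U'=VV_0^{-1}$. By Cramer's rule $U'$ is integral. It contains an identity submatrix, whose ones we call pivots. In particular, its reduced columns are independent.

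If a column of $U'$ has its pivot in group $i$, its entries in group $j$ belong to $(\sqrt{\theta_i}/\sqrt{\theta_j})\mathbb L$. For $j\ne i$ they cannot have value zero, by (12), so they reduce to zero. Each reduced column is thus supported in a single group.

Congruence by $D^{-1}\oplus V_0^{-1}$ turns $\tilde A$ into a triple $\tilde A'$ with blocks $A',U',Z'$. It preserves (11), so (10) holds for these blocks. Since $K(A')^{-1}$ is integral, so is $Z'$, and we may reduce (10). The reduction of $S_{A'}$ is the sum of the forms $S_E$ over the $k$ groups.

By (8), two independent reduced columns cannot lie in the same group. Hence there is exactly one in each group. Now (10) shows that the reduced $Z'_l$ are diagonal. Consequently, after a permutation, $\tilde A'$ reduces to a direct sum of $k$ bordered triples as in Step 1, each with $x\neq0$. By (9), the polynomial $\det\sum y_l\tilde A'_l$ has nonzero reduction. Hence $\det\sum y_l\tilde A_l$ is a nonzero real polynomial.

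*Step 4.* After a real recombination of the three matrices, we may assume that $\tilde A_3$ is invertible. By (4) and (11), Lemma 3 applies. Lemma 2, with $n=3k$, bounds the border rank of $\tilde A$ by $3k+\sqrt{6k}+2$. The same bound holds for its restriction $A$. ∎

### 3.4. Seven quadratic forms

With more forms the term $\sqrt d$ can be removed. As in [3], we find a point where the parametrization (3) is a submersion and then rescale. Our base point is a diagonal map instead of zero, and its squares are supplied by two other forms.

**Lemma 6.** $R(7,d)\le\frac72(d+1)$.

*Proof.* We claim that every homogeneous quadratic map $T:\mathbf R^d\to\mathbf R^5$ is the sum of a diagonal map $\sum b_ix_i^2$ and a map of rank at most $5\lceil d/2\rceil$. By restriction, it suffices to treat $d=2k$.

A *cell* consists of five pairs $(a_\lambda,w_\lambda)\in\mathbf R^5\times\mathbf R^2$ with $w_\lambda=(1,s_\lambda)$ and $a_5=\sum_{\lambda\le4}\mu_\lambda a_\lambda$. Its free parameters are $a_1,\dots,a_4$, the $s_\lambda$ and the $\mu_\lambda$. We first show that, for two generic cells, the twenty tensors

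$$a_\lambda\otimes w_\lambda\otimes e_j,\qquad a'_\lambda\otimes e_j\otimes w'_\lambda\qquad(\lambda\le5,\ j\le2) \tag{13}$$

form a basis of $\mathbf R^5\otimes\mathbf R^2\otimes\mathbf R^2$. One example suffices.

Let $M=\operatorname{diag}(1,2,3)$ and $M'=M+\varepsilon\Pi$, where $\Pi$ is a cyclic permutation matrix and $\varepsilon\ne0$ is small. Both have distinct real eigenvalues, and $[M,M']$ is invertible. For $\lambda\le3$, let $(a_\lambda,s_\lambda)$ and $(a'_\lambda,s'_\lambda)$ be their eigenpairs, with $\mathbf R^3\subset\mathbf R^5$. The corresponding tensors span the six-dimensional spaces

$$\left\{\begin{pmatrix}u&v\\Mu&Mv\end{pmatrix}\right\},\qquad\left\{\begin{pmatrix}u&M'u\\v&M'v\end{pmatrix}\right\},\qquad u,v\in\mathbf R^3.$$

A common element satisfies $[M,M']u=0$ and is therefore zero. Finally take $a_4=a_5=e_4$ and $a'_4=a'_5=e_5$, with $s_4\ne s_5$ and $s'_4\ne s'_5$. These supply the remaining eight dimensions.

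Choose $k$ generic cells. Then (13) is a basis for each pair of them, the $\mu_\lambda$ are nonzero, and the $s_\lambda$ are distinct and nonzero. Rescaling the $a_\lambda$ by nonzero factors, we can arrange that $\sum s_\lambda a_\lambda=0$ in each cell. Write $x=(x^1,\dots,x^k)$ with $x^i\in\mathbf R^2$. The map

$$T_0(x)=\sum_{i,\lambda}a^i_\lambda(w^i_\lambda\cdot x^i)^2$$

is then diagonal.

At this decomposition, the differential of (3) with $r=5k$ is onto. Varying the $a^i_\lambda$ gives all quadratic terms in $x^i$ alone. Varying $w^i_\lambda$ in the directions of $x^j$, and $w^j_\lambda$ in those of $x^i$, gives all terms bilinear in $x^i,x^j$, by (13). So $T_0+\delta T$ has rank at most $5k$ for small $\delta\neq0$. Subtracting $T_0$ and dividing by $\delta$ proves the claim.

Now take seven forms. By (7), after an arbitrarily small perturbation, the first two are combinations of the squares of $d+1$ linear forms, of which $d$ are independent. Use these $d$ as coordinates and apply the claim to the other five forms. The diagonal part needs no new squares, so $d+1+5\lceil d/2\rceil$ squares suffice. ∎

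### 3.5. Approximation of the discriminant functions

**Theorem 7.** Let $h$ be admissible.

(i) For all $d\ge1$,

$$N_h(q,d)\le\Bigl\lceil\frac{q(d+2)}2\Bigr\rceil\qquad(q\ne1,3,5),$$

$$N_h(q,d)\le\frac{q(d+2)}2+\sqrt{3d+3}+3\qquad(q=3,5).$$

(ii) For $q\ge2$,

$$N_h(q,d)\ge\frac{qd(d+1)}{2(d+q-1)}\ge\frac{qd}2-\frac{q(q-2)}2.$$

(iii) If $h$ is monotone, then $N_h(1,d)=d+1$, and $N_h(2,d)=d+2$ for $d\ge2$.

The lower bounds hold even for approximation in $L^1_{\rm loc}$.

*Proof.* (i) Divide the components into pairs, together with one group of seven if $q\ge7$ is odd, or one group of three if $q=3,5$. By (7) and Lemmas 5 and 6,

$$R(q,d)\le q(d+1)/2+\zeta,$$

where $\zeta=\sqrt{3d+3}+2$ for $q=3,5$, and $\zeta=0$ otherwise. Let $r$ be the integer part of the right side, and let $j=\lfloor q/2\rfloor$. Then $r\ge j(d+1)>jd$. Lemma 1(a) gives

$$N_h(q,d)\le r+\lceil q/2\rceil\le q(d+2)/2+\zeta+\tfrac12.$$

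As $N_h(q,d)$ is an integer, both assertions follow.

(ii) For Gaussian $p$, convergence in $L^2(p)$ implies convergence in $L^1_{\rm loc}$, so Lemma 1(b) applies. The maps of rank at most $N$ form a semialgebraic set of dimension at most $N(d+q-1)$, and its closure has the same dimension. If the closure is the whole space, then $N(d+q-1)\ge qd(d+1)/2$.

(iii) The upper bound for $q=1$, due to [10], is Lemma 1(a) with $r=d+1$ and $j=1$. For $q=2$ it is contained in (i).

For the lower bounds we use the following observation. Suppose that $f_n$ converges in $L^1_{\rm loc}$ to a quadratic polynomial $f$ with Hessian $H$. Suppose also that each distributional derivative $\partial_{v_n}f_n$ has constant sign, and that $v_n\to v$. Then the affine function $\partial_vf$ has constant sign, so $Hv=0$.

A scalar network with $d$ units is monotone along a unit vector orthogonal to $w_2,\dots,w_d$. Passing to a subsequence, we see that such networks cannot converge to $|x|^2$.

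Suppose next that $q=2$ and that networks with $d+1$ units converge to $Q$. In each network choose unit vectors $\lambda_i\in\mathbf R^2$ orthogonal to $a_i$. Choose also unit vectors $v_{ij}\in\mathbf R^d$ orthogonal to every $w_l$ with $l\ne i,j$. Both $\lambda_i\cdot G$ and $\lambda_j\cdot G$ are monotone along $v_{ij}$, since at most one of their terms varies.

Pass to a subsequence along which all these vectors converge. If $H(\lambda)$ is the Hessian of $\lambda\cdot Q$, the limits satisfy

$$H(\lambda_i)v_{ij}=H(\lambda_j)v_{ij}=0. \tag{14}$$

For $d=2$, take $Q=(x_1^2-x_2^2,\ x_1x_2)$. Every $H(\lambda)$ with $\lambda\ne0$ is invertible, which contradicts (14).

For $d\ge3$, take $Q=(\sum x_l^2,\ \sum l\,x_l^2)$. Every $H(\lambda)$ with $\lambda\ne0$ has a kernel of dimension at most one. Thus (14) makes $v_{12},v_{23},v_{34}$ equal up to sign. In each network, however, every $w_l$ is orthogonal to $v_{12}$ or to $v_{34}$, so $\partial_{v_{12}}\partial_{v_{34}}G=0$. In the limit, the first component gives $v_{12}\cdot v_{34}=0$, a contradiction. ∎

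The accuracy of the estimated probabilities may be measured by the excess cross-entropy

$$\mathcal D(G)=\int\sum_{i=1}^cP(\omega_i|x)\log\frac{P(\omega_i|x)}{F_i(x)}\,dp(x).$$

**Corollary 8.** Consider the least number of hidden units with which $\mathcal D$ can be made arbitrarily small in every problem with $c$ normal categories on $\mathbf R^d$. This number satisfies (i)–(iii) with $q=c-1$. The upper bounds also suffice to approach the a posteriori probabilities in $L^2(p)$, and the Bayes risk.

*Proof.* Put $P_i=P(\omega_i|x)$, $g=(g_1,\dots,g_q)$ and $u_i=\log(F_i/P_i)$. Then $|F_i-P_i|\le|u_i|\le2|G-g|$. The excess risk of choosing the largest $F_i$ is at most $2\int\max_i|F_i-P_i|\,dp$. This proves the sufficiency statements.

Conversely, the integrand of $\mathcal D$ equals $\sum P_i(e^{u_i}-1-u_i)$. For every $\varepsilon>0$ there is $C_\varepsilon$ with $|u|\le\varepsilon+C_\varepsilon(e^u-1-u)$ for all $u$. On compact sets, the $P_i$ and the density of $p$ have positive lower bounds. Hence $\mathcal D\to0$ implies $G_i-g_i=u_i-u_c\to0$ in $L^1_{\rm loc}$.

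Finally, a small multiple of any quadratic map $Q$ occurs as $g$ in a normal problem. It suffices to take joint densities proportional to $\exp(-|x|^2+\varepsilon Q_i(x))$, with $Q_c=0$. The lower bounds of Theorem 7 therefore apply. ∎

## 4. Discussions

Normality is not needed for the upper bounds. They hold whenever the log ratios (1) are quadratic and $p$ has finite fourth moments. With logistic units and $d\ge2$, a third category costs exactly one more hidden unit, and each further category costs asymptotically $d/2$. For an individual problem, Lemma 1 places the required number between the border rank $r$ of the quadratic part of $g$ and $r+c-1$.

The algebraic bounds have a separate consequence. For every fixed $q\ge2$, all typical ranks of real $q$-tuples of symmetric $d\times d$ matrices are $qd/2+o(d)$, as over the complex numbers.

The exact number of units for $c\ge4$ remains undetermined. We do not know whether the term $\sqrt d$ is needed for $c=4,6$, and our bounds are asymptotically equal only when $c=o(d)$. As in [10], the output weights of the construction grow as the error decreases, and we make no claim that a learning algorithm finds these networks.
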